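\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{lemmaA}{Lemma A}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ad}{a_\dagger}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{\bf Optimality of steady rotation for a speed-limited insecticide window against slowly adapting mosquitoes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider an age-structured mosquito population whose biting time changes by diffusion during life and by a symmetric kernel at birth. An age-independent insecticide with a bounded Lipschitz profile covers part of the day, and the treated hours can be shifted at a limited speed. Assume that the diffusion coefficient $\delta$ is small, the range of the kernel is $O(\sqrt\delta)$ and the speed limit is of order $\sqrt\delta$. First, for arbitrary fertility and mortality, we prove that rotating a fixed profile around the clock at full speed exactly minimizes the growth rate among all admissible schedules, periodic or not. Next, we show that there is a sharp critical speed for eradication and we find its asymptotic value. Finally, we show by an example that, for a wide kernel, an oscillating schedule can beat every admissible steady rotation.
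\end{abstract}

\section{Introduction}
\noindent
Malaria control relies heavily on treated nets and indoor spraying. These tools reach a mosquito only if it seeks blood at certain hours, so they select for mosquitoes that bite at other hours. Once the population has moved into the untreated part of the day, a higher dose is of little use. Some interventions, such as timed spraying, can themselves be moved to other hours. It is then natural to ask how they should be moved, and whether moving them can defeat the adaptation.

Li, Ferreira and Ainseba \cite{LFA,LFA2} proposed an age-structured model for this plasticity. We write it on the circle of hours $\T=\mathbb R/24\mathbb Z$:
\begin{equation}\label{model}
\left\{\begin{array}{ll}
Dp-\delta\Delta p+\mu(a)p=u(t,x)p, & a\in(0,\ad),\ t>0,\ x\in\T,\\[1mm]
\displaystyle p(0,t,x)=\int_0^{\ad}\beta(a)\int p(a,t,x-y)\,K(dy)\,da, & t>0,\ x\in\T,\\[3mm]
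p(a,0,x)=p_0(a,x), & a\in(0,\ad),\ x\in\T.
\end{array}\right.
\end{equation}
Here $D=\partial_t+\partial_a$, and $p$ is the density of mosquitoes of age $a$ and biting time $x$ at time $t$. The functions $\beta$ and $\mu$ are the fertility and the natural mortality, and $-u\ge0$ is the mortality caused by the insecticide. Plasticity during life is measured by $\delta>0$. Plasticity at birth is described by a kernel $K$ on $[-\eta,\eta]$, whose density in \cite{LFA} is proportional to $y^2e^{-y^2}$. We depart from \cite{LFA} in two respects: the kernel is wrapped around midnight instead of being cut there, and the insecticide does not distinguish ages.

Fix $M>1$. Let $\cL_M$ be the set of $M$-Lipschitz functions from $\T$ to $[0,M]$, with the uniform distance. A \emph{control with speed limit $c>0$} has the form
\begin{equation}\label{control}
u(t,x)=-V(t,x-f(t)),\qquad V(t,\cdot)\in\cL_M,\qquad |f'|\le c\ \text{ a.e.},
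\end{equation}
where $V$ is measurable and $f$ is real-valued and Lipschitz. The \emph{schedule} $f$ gives the position of the treatment. The \emph{profile} $V$ gives its shape and intensity, and its time average is
\[
V_T(x)=\frac1T\int_0^TV(t,x)\,dt .
\]
Given a nonempty closed set $\cV\subset\cL_M$, let $U(c,\cV)$ be the set of controls \eqref{control} with $\operatorname{dist}(V_T,\cV)\to0$ as $T\to\infty$. For example, $\cV$ may consist of the profiles which vanish outside an arc $\omega$ and have a prescribed integral. Then $U(c,\cV)$ contains every control \eqref{control} which is confined to the moving window $f(t)+\omega$ and spends the prescribed dose on average. We study the problem
\[
(OG)\qquad \text{Minimize}\quad \Lambda[u]=\limsup_{T\to\infty}\frac1T\log P^u(T)\quad\text{over } u\in U(c,\cV),
\]
where $P^u(t)=\iint p\,da\,dx$ is the total population. This is a long-run, per capita form of the insecticidal efficiency considered in \cite{LFA}; see Remark \ref{rem:kill}. The problem is not convex in $f$. By a \emph{steady rotation} we mean a control $u=-V(x-ct)$ with a fixed profile, and we write $\Lambda(c,V)$ for its growth rate.

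We now review earlier work. Existence of optimal controls and first-order conditions for age-structured harvesting are treated in \cite{An}, in \cite{LFA} for the mosquito model, and recently in \cite{YWL}. The choice of a fixed control region is studied in \cite{AACM}. Harvesting by an agent that travels around a circle is considered in \cite{BD,ZLS}, with the yield as the objective. Peres and Sousi \cite{PS} showed that a ball detects the fewest Brownian particles when it stands still. Persistence in a moving environment has been studied for a \emph{prescribed} motion, steady \cite{BDNZ,Ga} or fluctuating \cite{FM,RPBM,SSXZ}.

The closest result is that of Liu, Lou, Peng and Zhou \cite{LLPZ}. They proved that the principal eigenvalue of a time-periodic parabolic operator without advection is monotone in the frequency. In our language, this compares steady rotations with each other in a model without age structure. Like Levinger's inequality for a nonnegative matrix and its transpose \cite{Le}, it rests on the symmetry between an operator and its adjoint. Problem $(OG)$ requires a comparison with arbitrary schedules. Moreover, a life cycle cannot be run backwards, so reversing the rotation in \eqref{model} does not produce the adjoint system. We are not aware of an earlier determination of a globally optimal motion for such a model.

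The following hypotheses are in force throughout.
\begin{description}
\item[(H1)] $\ad<\infty$, $\mu\in L^\infty_{loc}([0,\ad))$ and $\mu\ge0$.
\item[(H2)] $\beta\in L^\infty(0,\ad)$, $\beta\ge0$ and $\beta\not\equiv0$.
\item[(H3)] $p_0\in L^2((0,\ad)\times\T)$, $p_0\ge0$ and $\iint p_0(a,x)\big(\int_a^{\ad}\beta\big)\,da\,dx>0$.
\item[(H4)] $K$ is an even probability measure on $[-\eta,\eta]$.
\end{description}
Put $\Pi(a)=\exp(-\int_0^a\mu)$. The growth rate $r$ of the untreated population is defined by the requirement that
\[
k(a)=\beta(a)\Pi(a)e^{-ra}
\]
be a probability density. We extend $k$ by zero outside $(0,\ad)$. We write $\langle V\rangle$ for the mean of $V$ over $\T$ and $\osc V=\max V-\min V$. The deviation of a schedule from rotation at full speed is measured by
\[
\mathcal D_T(f)=\sum_{j=0}^{\lfloor T\rfloor-1}\Big(1-\frac{|f(j+1)-f(j)|}{c}\Big)\ge0 .
\]

The first result says that a control can be replaced by the steady rotation of its own average profile.

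\begin{theorem}\label{th1}
There are $\delta_0,\gamma>0$, depending only on $\beta,\mu,M$, with the following property. Suppose that
\begin{equation}\label{slow}
\delta\le\delta_0,\qquad \eta\le M\sqrt\delta,\qquad M^{-1}\sqrt\delta\le c\le M\sqrt\delta .
\end{equation}
Then there are constants $T_0$ and $C$ such that, for every control \eqref{control} and every $T\ge T_0$ with $\osc V_T\ge1/M$,
\begin{equation}\label{main}
\log P^u(T)\ \ge\ \log P^{u_T}(T)+\gamma\,\mathcal D_T(f)-C,\qquad\text{where } u_T(t,x)=-V_T(x-ct).
\end{equation}
The constants $T_0$ and $C$ depend neither on the control nor on $T$.
\end{theorem}

\begin{theorem}\label{th2}
Assume \eqref{slow}, and suppose that $\osc V>1/M$ for all $V\in\cV$. Then
\[
\min_{u\in U(c,\cV)}\Lambda[u]=\min_{V\in\cV}\Lambda(c,V),
\]
so $(OG)$ is solved by a steady rotation at full speed. The schedule of every optimal control satisfies $\mathcal D_T(f)=o(T)$.
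\end{theorem}

The equality in Theorem \ref{th2} is exact for each $\delta\le\delta_0$. The insecticide need not be weak, and no shape is imposed on the life history, the profile or the even kernel. The next theorem shows that the speeds in \eqref{slow} are those at which eradication is decided. Define $H:\mathbb R\to\mathbb R$ by
\begin{equation}\label{defH}
\int e^{qy}K(dy)\int_0^{\ad}k(a)\,e^{(\delta q^2-H(q))a}\,da=1 .
\end{equation}

\begin{theorem}\label{th3}
Let $V\in\cL_M$ satisfy $\min V<r<\langle V\rangle$. If $\delta$ is small enough and $\eta\le M\sqrt\delta$, there is a critical speed $c^*>0$, of order $\sqrt\delta$, such that:
\begin{itemize}
\item[(i)] if $c\le c^*$, then $\Lambda[u]\ge0$ for every $u\in U(c,\{V\})$;
\item[(ii)] if $c>c^*$, then some steady rotation in $U(c,\{V\})$ has $\Lambda[u]<0$.
\end{itemize}
Let $\bar c$ be the least $c>0$ for which the equation
\begin{equation}\label{cbar}
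r+H(q)+cq=V(x)
\end{equation}
has a real root $q$ for every $x$, and its largest root has nonnegative mean over $\T$. Then $c^*/\bar c\to1$ as $\delta\to0$, uniformly in $K$.
\end{theorem}

Thus a window which leaves a refuge fails if it is kept at fixed hours, but succeeds with the same dose if it is rotated faster than $c^*$. No slower schedule succeeds, even with pulsing. The condition $r<\langle V\rangle$ is necessary at any speed (Remark \ref{rem:dose}).

The two requirements in the definition of $\bar c$ have a simple meaning. The first is $c\ge\min_{q>0}(r-\min V+H(q))/q$: the window must outrun the mosquitoes that try to stay in the refuge. The second concerns the mosquitoes that let the window pass over them, which must lose at least as much as they gain between passages.

Some restriction such as \eqref{slow} is needed, even for the kernel of \cite{LFA}.

\begin{theorem}\label{th4}
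Let $K$ have density proportional to $y^2e^{-y^2}$ on $[-\eta,\eta]$, with $\eta\ge2$. There exist $\beta,\mu,\delta,c$ and a smooth profile $V\ge0$ such that $\Lambda(c,V)>\Lambda(0,V)$, and such that some periodic schedule with $|f'|\le c$ satisfies
\[
\Lambda[-V(x-f(t))]<\min_{|v|\le c}\Lambda(v,V).
\]
\end{theorem}

The proof of Theorem \ref{th1} uses two entropies, one for each direction of rotation. Their weights are different, but they are marginals of a single density, which becomes flat in $x$ on the scale $\sqrt\delta$. We switch between the two entropies along the solution and show that the dissipation pays for each switch.

Section 2 contains a Harnack inequality that is uniform in $\delta$ and the entropy inequality. Section 3 studies steady rotations as $\delta\to0$. Theorems \ref{th1} and \ref{th2} are proved in Section 4, Theorem \ref{th3} in Section 5 and Theorem \ref{th4} in Section 6. A lemma on renewal inequalities is given in the Appendix.

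\section{Preliminaries}
\noindent
Let $\eps=\sqrt\delta\le1$, $\ell=24/\eps$ and $\T_\ell=\mathbb R/\ell\mathbb Z$. We pass to a magnified moving frame by setting
\[
p(a,t,f(t)+\eps x)=\Pi(a)e^{r(t-a)}w(a,t,x),\qquad v=f'/\eps,\qquad V^\eps(t,x)=V(t,\eps x).
\]
In Sections 2--5, the letter $c$ stands for the rescaled speed $c/\eps$ and $K$ for the rescaled kernel, which is supported in $[-M,M]$. System \eqref{model} becomes
\begin{equation}\label{weq}
\left\{\begin{array}{l}
Dw=w_{xx}+v(t)w_x-V^\eps w,\qquad x\in\T_\ell,\\[1mm]
\displaystyle w(0,t,\cdot)=\cB w(t):=\int_0^{\ad}k(a)\,K*w(a,t,\cdot)\,da .
\end{array}\right.
\end{equation}

Solutions are understood along characteristics, as in \cite{An,LFA}. Let $\mathcal U(t,s)$ be the evolution operator of $g_t=g_{xx}+vg_x-V^\eps g$, and let $b(t)=w(0,t,\cdot)$. Then
\begin{equation}\label{char}
w(a,t)=\mathcal U(t,t-a)\,b(t-a),\qquad t\ge a,
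\end{equation}
and $b\in L^\infty_{loc}([0,\infty);L^1)$ is the unique solution of the resulting Volterra equation. Its Neumann series shows that the solution is nonnegative, increases with the initial datum and decreases with $V$.

By Duhamel's formula, $\mathcal U(t,t-a)$ is bounded on each of $L^1$, $L^\infty$, $W^{1,\infty}$, $W^{2,\infty}$, and maps each of these spaces into the next with norm $O(a^{-1/2})$. Since $k$ is bounded, $w$, $w_x$, $w_{xx}$ and $Dw$ are therefore bounded on bounded time intervals in $[4\ad,\infty)$.

We shall use the ancestral line of an individual of age $a$ at time $t$. Let $a_1,a_2,\dots$ have density $k$, let $\xi_0,\xi_1,\dots$ have law $K$, and let $W$ be a standard Brownian motion, all independent. Going back in time, births are met after times $a$, $a+a_1$, $a+a_1+a_2,\dots$, and the biting time then jumps by $\xi_0,\xi_1,\xi_2,\dots$. Let $A_s$ be the age of the ancestor at time $t-s$, let $J_s$ be the sum of the jumps met so far, and put
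\[
Z_s=\sqrt2\,W_s+J_s+\int_{t-s}^tv .
\]
Iterating \eqref{char}, the birth law and the Feynman--Kac formula gives, for $t-\tau\ge4\ad$,
\begin{equation}\label{FK}
w(a,t,x)=\E F,\qquad F=w(A_\tau,t-\tau,x+Z_\tau)\exp\Big(-\int_0^\tau V^\eps(t-s,x+Z_s)\,ds\Big).
\end{equation}

\begin{lemma}\label{harnack}
Suppose that $|v|\le M$. There are $C_0=C_0(k,M)$, independent of $\eps$, and an integer $T_0=T_0(k,M,\eps)$ such that $w>0$ for $t\ge T_0$ and
\[
|\partial_x\log w(a,t,x)|\le C_0,\qquad |\log w(a,t,x)-\log w(a',t',x)|\le C_0
\]
for all $a,a',x$ and all $t,t'\ge T_0$ with $|t-t'|\le1$.
\end{lemma}

\begin{proof}
In this proof, $C$ and the constants implied by $\asymp$ depend only on $k$ and $M$.

\emph{Step 1.} Let $B(t)=\int b(t,x)\,dx$. By \eqref{char},
\[
e^{-Ma}B(t-a)\le\int w(a,t,x)\,dx\le B(t-a).
\]
Hence Lemma A of the Appendix applies to $B$. There is thus $T_1\ge4\ad$ such that $\int w(a,t,x)\,dx\asymp B(t)$ for all $a$ and all $t\ge T_1$. By (H3), $B$ is not eventually zero, so Lemma A also gives $B>0$ on $[T_1,\infty)$.

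Take $\tau=\ell$ in \eqref{FK}. Given the births and jumps, $x+Z_\ell$ is Gaussian with variance $2\ell$, so its density on $\T_\ell$ lies between $e^{-C\ell}$ and $C$. It follows that
\begin{equation}\label{crude}
e^{-C\ell}B(t-\ell)\le w(a,t,x)\le CB(t-\ell),\qquad t\ge T_1+\ell .
\end{equation}

\emph{Step 2.} We combine a derivative formula with Jensen's inequality, in the manner of \cite{ATW}. Let $t\ge T_1+2\ell$ and $\tau=\ell$. By \eqref{crude}, $\sup F\le e^{C\ell}\inf F$. The Cameron--Martin formula gives
\[
w(a,t,x+y)=\E\Big[F^y\exp\Big(\frac{yW_\ell}{\sqrt2\,\ell}-\frac{y^2}{4\ell}\Big)\Big],
\]
where $F^y$ is obtained from $F$ by replacing $Z_s$ with $Z_s+y(1-s/\ell)$. The end point is unchanged and $V^\eps$ is $M\eps$-Lipschitz, so $|\log(F^y/F)|\le24M|y|$. Letting $y\to0$, we get
\[
|\partial_x\log w(a,t,x)|\le24M+\frac{|\E[FW_\ell]|}{\sqrt2\,\ell\,\E F}.
\]
By Jensen's inequality,
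\[
\exp\Big(\pm\frac{\E[FW_\ell]}{\E F}\Big)\le\frac{\E[Fe^{\pm W_\ell}]}{\E F}\le e^{C\ell+\ell/2}.
\]
Therefore $|\partial_x\log w|\le C$ for $t\ge T_1+2\ell$.

\emph{Step 3.} For $t\ge T_1+2\ell+\ad$, the gradient bound and \eqref{char} give
\[
K*w(a,t,x)\asymp w(a,t,x)\asymp b(t-a,x).
\]
So Lemma A applies to $b(\cdot,x)$ for each fixed $x$, with constants depending only on $k$ and $M$. This proves the second estimate.
\end{proof}

By comparison with the untreated population, $B(T_0)$ lies between two positive constants that do not depend on the control. Lemma \ref{harnack} therefore gives
\begin{equation}\label{wP}
|\log w(a,T_0,x)|\le C_1,\qquad |\log w(a,t,x)+rt-\log P^u(t)|\le C_1\quad(t\ge T_0),
\end{equation}
where $C_1$ may depend on $\eps$ and $p_0$, but not on the control or on $t$.

\begin{remark}\label{rem:kill}
Let $\zeta(a)=\int_a^{\ad}k$. By \eqref{weq}, $\frac{d}{dt}\iint\zeta w=-\iint\zeta V^\eps w$. So, up to a bounded error, $rT-\log P^u(T)$ is the time integral of the kill rate per mosquito, individuals being weighted by their reproductive value.
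\end{remark}

We turn to steady rotations. For $V\in\cL_M$ and $c,\lambda\in\mathbb R$, put
\[
L_c=\partial_x^2+c\,\partial_x-V^\eps,\qquad E_{c,\lambda}=\int_0^{\ad}k(a)\,e^{a(L_c-\lambda)}\,da .
\]
The operator $K*E_{c,\lambda}$ is compact and strongly positive on $C(\T_\ell)$. Its spectral radius is continuous in $(c,\lambda)$ and strictly decreasing in $\lambda$, and equals $1$ for a unique $\lambda=\lambda(c,V)\in[-M,0]$. This number is continuous in $c$ and, by comparison, $1$-Lipschitz in $V$.

By the Krein--Rutman theorem, $K*E_{\pm c,\lambda}$ has a positive eigenfunction $b_\pm$. Convolution with $K$ is symmetric, and $E_{-c,\lambda}$ is the adjoint of $E_{c,\lambda}$. Evaluating $\int(K*E_{c,\lambda}b_+)\,E_{-c,\lambda}b_-\,dx$ in two ways shows that the two eigenvalues agree. Hence $\lambda(-c,V)=\lambda(c,V)$. For this value $\lambda$, the functions $\varphi_\pm(a)=e^{a(L_{\pm c}-\lambda)}b_\pm$ satisfy
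\[
\partial_a\varphi_\pm=(L_{\pm c}-\lambda)\varphi_\pm,\qquad \cB\varphi_\pm=b_\pm .
\]
Thus $e^{\lambda t}\varphi_\pm$ solves \eqref{weq} with $v=\pm c$. If $|c|\le M$, Lemma \ref{harnack} bounds $\sup\varphi_+/\inf\varphi_+$ uniformly in $V$. Comparison and \eqref{wP} then show that the steady rotation $u$ of $V$ satisfies
\begin{equation}\label{steady}
|\log P^{u}(T)-(r+\lambda(c,V))T|\le C_2\qquad(T\ge T_0),
\end{equation}
with $C_2$ independent of $T$ and of $V\in\cL_M$. In particular, its growth rate is $r+\lambda(c,V)$.

The two directions of rotation are linked by the function
\begin{equation}\label{joint}
\varrho(a,a',x)=k(a+a')\,\varphi_+(a,x)\,\varphi_-(a',x)\qquad\text{on }(0,\ad)^2\times\T_\ell .
\end{equation}
We normalize $b_\pm$ so that $\varrho$ is a probability density, and we put
\[
\psi_\pm(a,x)=\int_0^{\ad}k(a+a')\varphi_\mp(a',x)\,da',\qquad \rho_\pm=\varphi_\pm\psi_\pm,\qquad h_\pm=\partial_x\log\varphi_\pm .
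\]
Then $\rho_+$ and $\rho_-$ are marginals of $\varrho$. In particular they have \emph{the same} marginal $\bar\rho(x)$ in the biting time. Since $\partial_x\varrho$ has integral zero, we may define
\begin{equation}\label{defs}
s=-\iint\rho_+h_+=\iint\rho_-h_- .
\end{equation}
Writing $\psi_\pm(a)=\int_a^{\ad}k(a')\varphi_\mp(a'-a)\,da'$, we find that $\psi_\pm$ solves the adjoint problem
\begin{equation}\label{adj}
\partial_a\psi_\pm=-k\,b_\mp-(L_{\mp c}-\lambda)\psi_\pm,\qquad \psi_\pm(\ad)=0,\qquad K*\psi_\pm(0)=b_\mp .
\end{equation}

The next lemma is a relative entropy inequality of the type found in \cite{DV}, \cite{MMP} and \cite[Lemma 2.1]{LLPZ}.

\begin{lemma}\label{entropy}
Let $\sigma\in\{+,-\}$. Let $g(a,t,x)>0$ be such that $g$, $1/g$, $g_x$, $g_{xx}$ and $Dg$ are bounded on a time interval, and $g(0,t,\cdot)\ge\cB g(t)$. Then, in the integrated sense on that interval,
\[
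\frac{d}{dt}\iint\rho_\sigma\log g\ \ge\ \lambda+\iint\rho_\sigma\,|\partial_x\log g-h_\sigma|^2+\iint\rho_\sigma\,\frac{Dg-L_{\sigma c}\,g}{g}.
\]
\end{lemma}

\begin{proof}
Take $\sigma=+$ and omit this index. The function $z=\log(g/\varphi)$ satisfies
\[
Dz=\lambda+z_x^2+z_{xx}+(2h+c)z_x+e,\qquad e=(Dg-L_cg)/g .
\]
By \eqref{adj}, $\partial_a\rho=-k\,b_-\varphi+\partial_xj$, where $j=(2h+c)\rho-\rho_x$. Moreover,
\[
\int\rho\,\big(z_{xx}+(2h+c)z_x\big)\,dx=-\int z\,\partial_xj\,dx .
\]
We integrate $D(\rho z)$ in $x$ and along the characteristics. The terms containing $j$ cancel and $\rho(\ad)=0$, so
\[
\frac{d}{dt}\iint\rho z=\lambda+\iint\rho\,(z_x^2+e)+\int\rho(0)z(0)\,dx-\iint k\,b_-\varphi z .
\]
Since $b_-=K*\psi(0)$ and $K$ is even, the last integral equals $\int\rho(0)\,\cB(\varphi z)/\cB\varphi\,dx$. By Jensen's inequality,
\[
\frac{\cB(\varphi z)}{\cB\varphi}\le\log\frac{\cB g}{\cB\varphi}\le z(0).
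\]
Hence the last two terms have a nonnegative sum.
\end{proof}

\section{Steady rotations under slow adaptation}
\noindent
The aim of this section is to show that, as $\eps\to0$, the density $\varrho$ becomes flat in $x$ while $s$ stays away from zero. We use the one-dimensional effective Hamiltonian of \cite{LPV} and perturbed test functions \cite{Ev}.

In the rescaled variables, \eqref{defH} reads
\[
H(q)=q^2+H_0(q),\qquad \int e^{qy}K(dy)\int k(a)e^{-aH_0(q)}\,da=1 .
\]
The function $H_0$ is smooth and even, and $H_0(0)=0$. It is convex, because its epigraph is a sublevel set of the convex function $(q,z)\mapsto\log\int e^{qy}K(dy)+\log\int k(a)e^{-az}da$. Thus $H(q)\ge q^2$ and $qH'(q)\ge2q^2$.

Fix $c>0$ and let $G(q)=H(q)+cq$. This strictly convex function attains its minimum $G_{\min}<0$ at a point $q_{\min}<0$. For $z\ge G_{\min}$, let $Q(z)$ be the largest root of $G(q)=z$. Then $Q$ is continuous and increasing, and $Q(0)=0$. Define
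\begin{equation}\label{lbar}
\bar\lambda(c,V)=\min\big\{\lambda\ge G_{\min}-\min V:\ \langle Q(\lambda+V)\rangle\ge0\big\}.
\end{equation}

\begin{lemma}\label{cell}
Let $V\in\cL_M$ and $\bar\lambda=\bar\lambda(c,V)$.
\begin{itemize}
\item[(i)] $\bar\lambda$ is the minimum of $\max_\T(G(q)-V)$ over all $q\in C(\T)$ with $\langle q\rangle=0$.
\item[(ii)] For each $\nu>0$ there are smooth functions $q^\sharp,q^\flat$ of mean zero such that
\[
G(q^\sharp)-V\le\bar\lambda+\nu,\qquad G(q^\flat)-V\ge\bar\lambda-\nu .
\]
\item[(iii)] If $V$ is not constant, there is $s_0>0$ such that $\bar\lambda(c+d,V)\le\bar\lambda-s_0d$ for all small $d>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $G(q)\le\lambda+V$ and $\langle q\rangle=0$, then $\lambda+\min V\ge G_{\min}$ and $q\le Q(\lambda+V)$. Hence $\lambda\ge\bar\lambda$. Conversely, both the constant $q_{\min}$ and the function $Q(\bar\lambda+V)$ satisfy $G(q)\le\bar\lambda+V$. Some convex combination of them has mean zero.

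(ii) By uniform approximation it suffices to find continuous functions with $\nu/2$ in place of $\nu$. For $q^\sharp$ we use (i). If $Q(\bar\lambda+V)$ has mean zero, we take it as $q^\flat$. Otherwise its mean is positive and $\bar\lambda=G_{\min}-\min V$. We then subtract a continuous function with the same mean, supported in $\{V<\min V+\nu/2\}$. On that set, $G(q)-V\ge\bar\lambda-\nu/2$ for every value of $q$.

(iii) Since $\langle Q(V-\min V)\rangle>0$ and $G_{\min}<0$, we have $\bar\lambda<-\min V$. Hence a minimizer $q$ in (i) is not identically zero. For $\alpha>0$, the function
\[
q_d=q-\frac dc\,q+d\alpha\,\big(q^2-\langle q^2\rangle\big)
\]
has mean zero, and
\[
H(q_d)+(c+d)q_d=G(q)+d\Big[-\frac{qH'(q)}c+\alpha\,G'(q)\big(q^2-\langle q^2\rangle\big)\Big]+O(d^2).
\]
As $G'(0)=c$, there is $q_0>0$ such that $G'(q)(q^2-\langle q^2\rangle)\le-c\langle q^2\rangle/2$ wherever $|q|\le q_0$. Elsewhere, the first term in the bracket is at most $-2q_0^2/c$. So for a small fixed $\alpha$ the bracket is bounded above by a negative constant. We conclude by (i) at speed $c+d$.
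\end{proof}

\begin{lemma}\label{limit}
Let $\eps_n\to0$, $c_n\to c>0$, $V_n\to V$ in $\cL_M$, and $K_n\to K$ weakly among even probability measures on $[-M,M]$. Then the corresponding quantities satisfy
\[
\lambda_n\to\bar\lambda(c,V),\qquad \|\partial_x\varrho_n\|_{L^1}\to0 .
\]
If $V$ is not constant, then also $\liminf s_n>0$.
\end{lemma}

\begin{proof}
The functions $H$, $H_0$, $G$ and the number $\bar\lambda$ refer to the limiting data. We omit the index $n$ from $\eps$, $\cB$ and the eigenfunctions. Given a smooth $q$ of mean zero, with primitive $\chi$ on $\T$, put
\[
g_q(a,x)=\exp\big(\eps^{-1}\chi(\eps x)-aH_0(q(\eps x))\big).
\]
Uniformly in $(a,x)$, we have
\[
\partial_x\log g_q=q(\eps x)+o(1),\qquad \frac{(\partial_a-L_{c_n})g_q}{g_q}=-\big(G(q)-V\big)(\eps x)+o(1).
\]
For fixed $\nu>0$, again with $q=q(\eps x)$,
\[
\frac{\cB(e^{\pm\nu a}g_q)}{g_q(0)}=\int e^{qy}K(dy)\int k(a)e^{(\pm\nu-H_0(q))a}\,da+o(1).
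\]
The main term here is uniformly above $1$ for the sign $+$ and uniformly below $1$ for the sign $-$. Take $q^\sharp,q^\flat$ from Lemma \ref{cell}, and let $g^\sharp=e^{-\nu a}g_{q^\sharp}$ and $g^\flat=e^{\nu a}g_{q^\flat}$. For large $n$,
\begin{align*}
(\partial_a-L_{c_n})g^\sharp&\ge-(\bar\lambda+3\nu)g^\sharp, & \cB g^\sharp&\le g^\sharp(0),\\
(\partial_a-L_{c_n})g^\flat&\le-(\bar\lambda-3\nu)g^\flat, & \cB g^\flat&\ge g^\flat(0).
\end{align*}

Integration by parts and \eqref{adj} give
\[
\iint\psi_+\,(\partial_a-L_{c_n}+\lambda_n)g^\flat=\int\psi_+(0)\,\big(\cB g^\flat-g^\flat(0)\big)\,dx\ge0 .
\]
Hence $\lambda_n\ge\bar\lambda-3\nu$. Lemma \ref{entropy}, applied to the time-independent function $g^\sharp$, gives
\[
\lambda_n+\iint\rho_+\,|\partial_x\log g^\sharp-h_+|^2\le\bar\lambda+3\nu .
\]
It follows that $\lambda_n\to\bar\lambda$ and that
\[
\|h_+-q^\sharp(\eps\,\cdot)\|_{L^2(\rho_+)}\le\sqrt{6\nu}+o(1).
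\]
Since $H$ is even, the same argument applies at speed $-c_n$ with $-q^\sharp$ in place of $q^\sharp$. It gives the same bound for $\|h_-+q^\sharp(\eps\,\cdot)\|_{L^2(\rho_-)}$. Now $\partial_x\varrho=\big(h_+(a,x)+h_-(a',x)\big)\varrho$, and $\rho_\pm$ are the marginals of $\varrho$. Therefore
\[
\limsup\|\partial_x\varrho_n\|_{L^1}\le2\sqrt{6\nu},
\]
and $\nu$ is arbitrary.

Finally, fix a small $d>0$. Let $g$ be the separable solution of \eqref{weq} at speed $c_n+d$, and let $m=\iint\rho_+\partial_x\log g$. Then $Dg-L_{c_n}g=d\,g_x$. By Lemma \ref{entropy}, the Cauchy--Schwarz inequality and \eqref{defs},
\[
\lambda(c_n+d,V_n)\ge\lambda_n+(m+s_n)^2+dm\ge\lambda_n-ds_n-d^2/4 .
\]
The left side tends to $\bar\lambda(c+d,V)$ by the first part of the proof. Lemma \ref{cell}(iii) now yields $\liminf s_n\ge s_0-d/4$, which is positive for small $d$.
\end{proof}

The triples $(c,V,K)$ with $c\in[1/M,M]$, $V\in\cL_M$, $\osc V\ge1/M$ and $K$ an even probability measure on $[-M,M]$ form a compact set. Arguing by contradiction, we obtain the following uniform form of Lemma \ref{limit}.

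\begin{lemma}\label{uniform}
There is $s_*=s_*(k,M)>0$ with the following property. For each $\nu>0$ there is $\eps_0=\eps_0(k,M,\nu)\in(0,1]$ such that $s\ge s_*$ and $\|\partial_x\varrho\|_{L^1}\le\nu$ for all $\eps\le\eps_0$ and all such triples.
\end{lemma}

\section{Optimality of steady rotation}
\noindent
We now compare an arbitrary control with a steady rotation. The idea of switching between Lyapunov functions with hysteresis is borrowed from the theory of switched systems \cite{Li}.

\begin{proof}[Proof of Theorem \ref{th1}]
With $C_0$ from Lemma \ref{harnack} and $s_*$ from Lemma \ref{uniform}, set
\[
\theta=\min\Big\{\frac{s_*}2,\frac{s_*^2}{32M}\Big\},\qquad n=\Big\lceil\frac{8C_0}{s_*^2}\Big\rceil,\qquad \nu=\frac{\theta}{2(n+1)} .
\]
These numbers depend only on $k$ and $M$. Choose $\delta_0=\eps_0^2$ so that Lemma \ref{uniform} gives $s\ge s_*$ and $C_0\|\partial_x\varrho\|_{L^1}\le\nu$.

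Fix a control and a time $T\ge T_0$ with $\osc V_T\ge1/M$. Let $w$ be the corresponding solution of \eqref{weq}. Let $\lambda$, $\varrho$, $\rho_\pm$, $\bar\rho$ and $s$ be associated with the speed $c$ and the profile $V_T$. For $t\ge T_0$ and $\sigma=\pm1$, define
\[
N_\sigma(t)=\iint\rho_\sigma\log w,\qquad y_\sigma(t)=-\sigma\iint\rho_\sigma\,\partial_x\log w,\qquad m(t)=\int\bar\rho\,'\log b(t)\,dx .
\]

\emph{Step 1: the two entropies are close.} By \eqref{joint} and integration by parts,
\begin{align*}
N_+(t)-N_-(t)&=\iiint\varrho\,\big[\log w(a,t,x)-\log w(a',t,x)\big],\\
y_\sigma(t)-\sigma m(j)&=\sigma\iint\partial_x\rho_\sigma\,\big[\log w(a,t,x)-\log w(0,j,x)\big].
\end{align*}
The $L^1$ norms of $\partial_x\rho_\sigma$ and $\bar\rho\,'$ are at most $\|\partial_x\varrho\|_{L^1}$. So for integers $j\ge T_0$ and $t\in[j,j+1]$, Lemma \ref{harnack} gives
\begin{equation}\label{close}
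|N_+(t)-N_-(t)|\le C_0,\qquad |y_\sigma(t)-\sigma m(j)|\le\nu,\qquad |m(j+1)-m(j)|\le\nu .
\end{equation}

\emph{Step 2: growth of each entropy.} We have
\[
Dw-L_{\sigma c}w=(v-\sigma c)w_x-\big(V^\eps(t,\cdot)-V_T^\eps\big)w .
\]
Lemma \ref{entropy}, the Cauchy--Schwarz inequality and \eqref{defs} give
\begin{equation}\label{rate}
N_\sigma'\ge\lambda-R(t)+(s-y_\sigma)^2+(c-\sigma v)\,y_\sigma,\qquad R(t)=\int\bar\rho\,\big(V^\eps(t,\cdot)-V^\eps_T\big)\,dx .
\end{equation}
The term $R$ does not depend on $\sigma$. Moreover $|R|\le M$ and $\int_0^TR=0$.

Recall that $0\le c-\sigma v\le2M$. If $y_\sigma\ge\theta$, the last two terms of the inequality in \eqref{rate} add up to at least $\theta(c-\sigma v)$. If $|y_\sigma|\le\theta$, they add up to at least $s_*^2/4+\theta(c-\sigma v)-4M\theta$. By the choice of $\theta$,
\begin{equation}\label{gain}
N_\sigma'\ge\lambda-R+\theta(c-\sigma v)+\frac{s_*^2}8\,\mathbf 1_{\{y_\sigma\le\theta\}}\qquad\text{as long as } y_\sigma\ge-\theta .
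\end{equation}

\emph{Step 3: switching.} We choose a sign $\sigma_j$ for each interval $[j,j+1)$. Start with $\sigma_{T_0}$ such that $\sigma_{T_0}m(T_0)\ge0$. For $j>T_0$, put $\sigma_j=-\sigma_{j-1}$ if $\sigma_{j-1}m(j)<-\theta/2$, and call $j$ a switch. Otherwise put $\sigma_j=\sigma_{j-1}$. Then $\sigma_jm(j)\ge-\theta/2$ for all $j$. By \eqref{close}, $y_{\sigma_j}\ge-\theta$ on $[j,j+1]$, so \eqref{gain} applies there.

Suppose that $j$ is a switch. Since $\sigma_{j-1}m(j-1)\ge-\theta/2$, \eqref{close} gives
\[
\theta/2<\sigma_jm(j)\le\theta/2+\nu .
\]
Hence $0\le\sigma_jm(j+i)\le\theta/2+n\nu$ for $0\le i\le n-1$. In particular there is no other switch before $j+n$, and
\[
y_{\sigma_j}\le\theta/2+(n+1)\nu=\theta\qquad\text{on }[j,j+n].
\]
On this interval the last term of \eqref{gain} contributes $ns_*^2/8\ge C_0$. By \eqref{close}, changing from $N_{\sigma_{j-1}}$ to $N_{\sigma_j}$ at time $j$ loses at most $C_0$. Thus the loss at each switch in $[T_0,T]$, except possibly the last one, is recovered before the next switch.

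\emph{Step 4: conclusion.} Put $\sigma(t)=\sigma_{\lfloor t\rfloor}$. Integrating \eqref{gain} and using Step 3, we obtain
\[
N_{\sigma(T)}(T)\ge N_{\sigma(T_0)}(T_0)+\lambda(T-T_0)-MT_0+\theta\int_{T_0}^T\big(c-\sigma(t)v(t)\big)\,dt-C_0 .
\]
Furthermore,
\[
\int_j^{j+1}(c-\sigma_jv)\,dt\ge c-\Big|\int_j^{j+1}v\,dt\Big|,
\]
and the right side is $c$ times the $j$-th term of $\mathcal D_T(f)$. Since $c\ge1/M$, \eqref{wP} yields
\begin{equation}\label{lower}
\log P^u(T)\ge\big(r+\lambda(c,V_T)\big)T+\gamma\,\mathcal D_T(f)-C,\qquad \gamma=\theta/M,
\end{equation}
with $C$ independent of $T$ and of the control. Together with \eqref{steady}, this proves \eqref{main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
The set $\cV$ is compact and $\lambda(c,\cdot)$ is continuous, so $\lambda(c,\cdot)$ has a minimizer $V^*\in\cV$. Its steady rotation is admissible and has growth rate $r+\lambda(c,V^*)$. For any admissible control, $\osc V_T\ge1/M$ for large $T$, and $\liminf\lambda(c,V_T)\ge\lambda(c,V^*)$. By \eqref{lower},
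\[
\Lambda[u]\ge r+\lambda(c,V^*)+\gamma\limsup_{T\to\infty}\frac{\mathcal D_T(f)}T .
\]
Both assertions follow.
\end{proof}

\begin{remark}
Suppose that crowding adds a mortality equal to $\kappa>0$ times the total population. The solution is then $p/(1+\kappa\int_0^tP^u)$, where $p$ solves \eqref{model}, and the cumulative population up to time $T$ is $\kappa^{-1}\log(1+\kappa\int_0^TP^u)$. So, under \eqref{slow} and for a fixed profile $V\in\cL_M$ with $\osc V\ge1/M$, steady rotation also minimizes the cumulative population of this nonlinear model, up to an additive constant independent of $T$.
\end{remark}

\section{The critical speed}

\begin{proof}[Proof of Theorem \ref{th3}]
The profile $V$ is fixed and nonconstant, and we omit it from the notation. The minimizers in Lemma \ref{cell}(i) satisfy $q^2+cq\le M$, so they are bounded locally uniformly in $c$. Since $H$ depends continuously on $K$, locally uniformly in $q$, the number $\bar\lambda$ is continuous in $(c,K)$. By Lemma \ref{cell}(iii), it is strictly decreasing in $c$.

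Using $H(q)\ge q^2$ in \eqref{lbar}, and $q=(V-\langle V\rangle)/c$ in Lemma \ref{cell}(i), we get
\[
-\min V-c^2/4\le\bar\lambda(c)\le-\langle V\rangle+H(M/c).
\]
Since $\int e^{qy}K(dy)\le\cosh Mq$, we have $H(q)\to0$ as $q\to0$, uniformly in $K$. Hence there is $M'>\max\{M,1/\osc V\}$ such that, for every $K$,
\[
r+\bar\lambda(1/M')>0>r+\bar\lambda(M').
\]
By \eqref{lbar}, the two requirements on \eqref{cbar} hold exactly when $\bar\lambda(c)\le-r$. So $\bar c$, in rescaled units, is the unique zero of $r+\bar\lambda$.

By Lemma \ref{limit} and compactness, $r+\lambda(1/M')>0>r+\lambda(M')$ for all small $\eps$ and all $K$. We now use the results of Section 4 with $M'$ in place of $M$. For $1/M'\le c'<c\le M'$, inequality \eqref{lower} applied to the steady rotation at speed $c'$ gives
\[
\lambda(c')\ge\lambda(c)+\gamma(1-c'/c).
\]
Thus the continuous function $r+\lambda$ is strictly decreasing on $[1/M',M']$ and has a unique zero $c^*$ in the interior.

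If $c\le c^*$, every admissible control is also admissible for the speed limit $c^*$. Theorem \ref{th2} then gives $\Lambda[u]\ge r+\lambda(c^*)=0$. If $c>c^*$, the steady rotation at speed $\min\{c,M'\}$ has a negative growth rate. This proves (i) and (ii).

Finally, let $\eps_n\to0$ and $K_n\to K$. By Lemma \ref{limit}, every limit point of $c_n^*$ is a zero of $r+\bar\lambda$ for the kernel $K$, so $c_n^*\to\bar c(K)$. By continuity, $\bar c(K_n)\to\bar c(K)$ as well. Compactness of the set of kernels gives $c^*/\bar c\to1$ uniformly.
\end{proof}

\begin{remark}\label{rem:dose}
Take $\tau=t-T_0$ in \eqref{FK}, average over $x$ and apply Jensen's inequality. Since $x+Z_s$ is then uniformly distributed, we obtain $\Lambda[u]\ge r-\langle V\rangle$ for every $u\in U(c,\{V\})$, whatever the speed limit.
\end{remark}

\section{Failure of steady rotation for a wide kernel}
\noindent
In this section $x$, $c$ and $K$ are in their original units.

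\begin{proof}[Proof of Theorem \ref{th4}]
Let $\kappa=\int\cos(\pi y)K(dy)$. For the probability density $\frac2{\sqrt\pi}y^2e^{-y^2}$ on $\mathbb R$, the integral of $\cos\pi y$ is $(1-\pi^2/2)e^{-\pi^2/4}<-0.33$, and the mass outside $[-2,2]$ is less than $0.05$. Hence
\begin{equation}\label{kappa}
-1<\kappa<-1/4 .
\end{equation}
Take $\ad=2$, $\mu(a)=1/(2-a)$, and $\beta$ such that $k$ is the uniform density on $[1-\nu,1+\nu]$. Let $V=\alpha(1+\cos\pi x)$. The small positive numbers $c$, then $\nu$ and $\delta$, and lastly $\alpha$ will be chosen below. We consider schedules for which $f'$ is $1$-periodic and $|f'|\le c$. These include the steady rotations.

\emph{Step 1: expansion in $\alpha$.} Let $\mathcal P_\alpha$ be the period map of the equation for $w$, acting on $L^\infty((0,2)\times\T)$. By the ancestral representation, it is entire in $\alpha$, it satisfies $\|\mathcal P_\alpha-\mathcal P_0\|\le e^{2|\alpha|}-1$, and $\mathcal P_0$ is a Markov operator.

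Lemma \ref{harnack}, with a sufficiently large $M$, gives $\sup\mathcal P_0^{T_0}g\le C\inf\mathcal P_0^{T_0}g$ for $g\ge0$, uniformly in $f$. So $\mathcal P_0^{T_0}$ contracts the oscillation by a fixed factor, and $\mathcal P_0$ has a spectral gap that is uniform in $f$. By analytic perturbation theory \cite[Chapter VII]{Ka}, $\mathcal P_\alpha$ has a simple dominant eigenvalue $e^{\lambda(\alpha)}$, where $\lambda$ is analytic and uniformly bounded in a complex disc independent of $f$. On a smaller disc, uniformly,
\[
\lambda(\alpha)=\lim_{n\to\infty}\frac1n\log\E\exp\Big(-\alpha\int_0^n(1+\cos\pi X_s)\,ds\Big).
\]
Here $X$ is the ancestral line in the moving frame, started with a uniform biting time, and its births form a stationary renewal process. For small $\alpha>0$, the growth rate of the control is $r+\lambda(\alpha)$.

Let $n_\tau$ be the number of births on the line in a time interval of length $\tau$, and put $\Phi(\tau)=e^{-\delta\pi^2\tau}\,\E\kappa^{n_\tau}$. Then $\E\cos\pi X_s=0$ and
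\[
\E[\cos\pi X_s\cos\pi X_{s+\tau}]=\tfrac12\,\Phi(\tau)\cos\pi\big(f(n-s)-f(n-s-\tau)\big).
\]
Note that $|\Phi(\tau)|\le|\kappa|^{\tau/2-1}$. Differentiating twice at $\alpha=0$ and using Cauchy's estimates, we obtain, uniformly in $f$,
\begin{equation}\label{expand}
\Lambda[u]=r-\alpha+\tfrac12\alpha^2\,\Gamma[f]+O(\alpha^3),
\end{equation}
where
\[
\Gamma[f]=\int_0^1\!\!\int_0^\infty\Phi(\tau)\cos\pi\big(f(t)-f(t-\tau)\big)\,d\tau\,dt .
\]

\emph{Step 2: a sharp generation time.} As $\nu,\delta\to0$, the function $\Phi$ converges pointwise, and hence in $L^1$, to the piecewise linear function $\Phi_*$ with $\Phi_*(j)=\kappa^j$ for $j=0,1,2,\dots$. So $\Gamma[f]$ converges, uniformly in $f$, to the functional $\Gamma_*[f]$ built from $\Phi_*$. The even extension of $\Phi_*$ is $\sum_{j\in\mathbb Z}\kappa^{|j|}(1-|\tau-j|)_+$. Therefore
\[
S(\xi):=\int_0^\infty\Phi_*(\tau)\cos\xi\tau\,d\tau=\frac{1-\cos\xi}{\xi^2}\cdot\frac{1-\kappa^2}{1-2\kappa\cos\xi+\kappa^2},
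\]
and
\[
\frac{S(\xi)}{S(0)}=1-\Big(\frac1{12}+\frac{\kappa}{(1-\kappa)^2}\Big)\xi^2+O(\xi^4).
\]
By \eqref{kappa}, $\kappa/(1-\kappa)^2<-4/25$. So we can fix $c>0$ such that
\[
\Gamma_*[vt]=S(\pi v)>S(0)\qquad\text{for }0<|v|\le c .
\]

Now let $f(t)=\frac c{2\pi}\sin2\pi t$, and write $e^{i\pi f(t)}=\sum_je_je^{2\pi ijt}$. Then $|e_0|<1$. Since $S(2\pi j)=0$ for $j\ne0$,
\[
\Gamma_*[f]=\sum_j|e_j|^2S(2\pi j)=|e_0|^2S(0)<S(0).
\]
For small $\nu$ and $\delta$ we therefore have $\Gamma[ct]>\Gamma[0]$ and $\Gamma[f]<\min_{|v|\le c}\Gamma[vt]$. Taking $\alpha$ small in \eqref{expand} completes the proof.
\end{proof}

\section*{Appendix}
\noindent
We use the renewal density theorem \cite[Section XI.3]{Fe} in the following form. If $\tilde k$ is a bounded probability density with compact support in $[0,\infty)$, then $\sum_{j\ge1}\tilde k^{*j}$ is bounded and has a positive limit at infinity.

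\begin{lemmaA}
For each $\kappa\ge1$ there are $\tau_1$ and $C$, depending only on $k$ and $\kappa$, with the following property. Let $y\ge0$ be measurable and locally bounded on $[t_0-\ad,\infty)$, and suppose that
\[
\kappa^{-1}\int k(a)\,y(t-a)\,da\le y(t)\le\kappa\int k(a)\,y(t-a)\,da\qquad\text{for }t\ge t_0 .
\]
Then $y(t')\le Cy(t)$ whenever $t,t'\ge t_0+\tau_1$ and $|t-t'|\le\ad+1$.
\end{lemmaA}

\begin{proof}
For $\theta>0$ let $U_\theta=\sum_{j\ge1}\theta^jk^{*j}$. Choose $\alpha$ so that $\theta e^{-\alpha a}k(a)$ is a probability density. By the renewal density theorem, $e^{-\alpha\tau}U_\theta(\tau)$ is bounded and has a positive limit. So there is $\tau_0>0$ such that $U_\kappa$ and $U_{1/\kappa}$ lie between two positive constants on $[\tau_0,\tau_0+2\ad+1]$.

Put $\tau_1=\tau_0+\ad$ and $t_1=\min\{t,t'\}-\tau_1\ge t_0$. For $\tau\ge0$ let
\[
Y(\tau)=y(t_1+\tau),\qquad g(\tau)=\int_{a>\tau}k(a)\,y(t_1+\tau-a)\,da .
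\]
Then $g$ is supported in $[0,\ad]$, and $\kappa^{-1}(g+k*Y)\le Y\le\kappa(g+k*Y)$, with convolutions taken on the half-line. Iteration gives
\[
\kappa^{-1}\,U_{1/\kappa}*g\le Y\le\kappa\,(g+U_\kappa*g).
\]
Hence, on $[\tau_1,\tau_1+\ad+1]$, the function $Y$ lies between two fixed positive multiples of $\int g$. This interval contains $t-t_1$ and $t'-t_1$.
\end{proof}

\end{document}
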